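# The Maximum Number of Local Nonglobal Minima of Extended Trust Region Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region subproblem (**TRS**) has at most one local non-global minimizer (**LNGM**). We determine what becomes of this bound for the extended problem (**eTRS**) with $m$ additional linear inequalities: there are at most $2^m$ strict LNGMs, and this number is attained in every dimension $n\ge 2^m$. For non-intersecting constraints the sharp bound is $m+1$.

We then show that the active sets of the LNGMs obey no combinatorial restriction. Every family of subsets of the constraints occurs, even when the Hessian has one negative eigenvalue and strong duality holds. Without the norm constraint, the active sets of strict local minimizers must form an antichain. Finally, we construct instances with $F_{m+2}$ strict LNGMs in dimension $m+2$, where $F_k$ is the $k$-th Fibonacci number.

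**Classification code:** 90C20, 90C26, 90C46

## 1 Introduction

We count the local minimizers of the *extended trust region subproblem*

$$
\begin{array}{rl}
\min & q(x):=x^TAx+2a^Tx\\
\text{s.t.} & \|x\|^2\le\delta,\\
& \ell_i(x):=b_i^Tx-\beta_i\le 0,\quad i\in[m]:=\{1,\dots,m\},
\end{array}
\tag{eTRS}
$$

where $A$ is real symmetric of order $n$, $a,b_i\in\mathbb R^n$, $\beta_i\in\mathbb R$ and $\delta>0$. The case $m=0$ is the TRS.

Martínez [11] proved that the TRS has at most one LNGM. Salahi, Taati and Wolkowicz [14] compute this point from the second largest real eigenvalue of a matrix pencil. They then solve eTRS with $m=1$ by comparing it with the optima of the TRS and of a projected TRS. For general $m$, the local minimizers of projected problems are the candidates in the enumeration methods [4, 9], the branch and bound method [3], and the active set method [13].

These methods have up to two candidates for each of the $2^m$ possible active sets. We ask how many of the candidates can be local minimizers of eTRS at the same time. In other words, what is the analogue of Martínez's theorem for eTRS itself? We prove the following.

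1. There are at most $2^m$ strict LNGMs, and this bound is sharp for every $m$ (Theorem 2.1 and Corollary 3.1).
2. Any family of subsets of $[m]$ is the family of active sets of the LNGMs of some instance (Theorem 3.1).
3. There can be $F_{m+2}$ strict LNGMs, a number of order $1.618^m$, already when $n=m+2$ (Theorem 4.1).

To our knowledge the question has not been treated, even for $m=1$. Applying [11] to each active set bounds the number of local minimizers by $2^{m+1}$ for generic data. Lower bounds follow from quadratic programs over a simplex, which are instances of eTRS with a redundant ball [9]. For these, the constructions of Bomze, Schachinger and Ullrich [5] give about $1.49^m$ strict local minimizers. The study of the possible families of active sets on the simplex goes back to Vickers and Cannings [16]. Related work on LNGMs under one general or two homogeneous quadratic constraints appears in [1, 15].

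### 1.1 Notation and Preliminaries

The two smallest eigenvalues of $A$ are $\lambda_1(A)\le\lambda_2(A)$, with $\lambda_2(A):=+\infty$ if $n=1$. The vector of ones is $e$. We write $\mathcal B$ for the ball and $\Omega$ for the feasible set, which we assume is nonempty. The *active set* of $x\in\Omega$ is $\{i\in[m]:\ell_i(x)=0\}$. The *hard case* holds for a TRS if $a$ is orthogonal to the eigenspace of $\lambda_1(A)$.

**Theorem 1.1** (Global Minimizers of TRS, [8, 12]). *A point $x\in\mathcal B$ is a global minimizer of TRS if, and only if, for some $\lambda\geq0$,*
$$
(A+\lambda I)x=-a,\qquad A+\lambda I\succeq0,\qquad \lambda(\|x\|^2-\delta)=0.
$$
*The same $\lambda$ serves for all global minimizers.* ∎

**Theorem 1.2** (LNGM of TRS, [11]). *The TRS has at most one LNGM. It has none unless*
$$
\lambda_1(A)<\min\{0,\lambda_2(A)\}. \tag{1.1}
$$
∎

We use two consequences of Theorem 1.1. Outside the hard case, $A+\lambda I$ is nonsingular, so the global minimizer is unique. Under (1.1), the global minimizers lie on the intersection of the sphere with a line, so there are at most two.

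A KKT point of a smooth problem is a *nondegenerate* local minimizer if the active gradients are linearly independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on their orthogonal complement. Such a point is a strict local minimizer. The notion is invariant under smooth changes of coordinates.

**Theorem 1.3** (Stability, [7]). *Let the objective and constraints be smooth jointly in the variables and a parameter. A nondegenerate local minimizer at one parameter value extends continuously, for nearby values, to a nondegenerate local minimizer with the same active constraints.* ∎

### 1.2 Outline

Section 2 proves the upper bound and settles the non-intersecting case. Section 3 contains the main construction, which realizes every family of active sets. Section 4 treats small dimension. Section 5 concludes.

## 2 On the Number of LNGMs of eTRS

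### 2.1 Background on the Projected Problems

For $S\subseteq[m]$ let
$$
\mathcal B_S:=\{x\in\mathcal B:\ell_i(x)=0,\ i\in S\}.
$$
A local minimizer of eTRS with active set $S$ is a local minimizer of $q$ on $\mathcal B_S$.

Call $S$ *proper* if $\mathcal B_S$ has more than one point. Then $\mathcal B_S$ is a ball in an affine subspace. Let $\hat x_S$ be its center, and let the columns of $W_S$ be an orthonormal basis for the directions of that subspace. Minimizing $q$ on $\mathcal B_S$ is a trust region subproblem, $\mathrm{TRS}_S$, with data
$$
A_S:=W_S^TAW_S,\qquad W_S^T(a+A\hat x_S). \tag{2.1}
$$
Call a proper set *eligible* if $A_S$ satisfies (1.1). Let $\nu$ be the number of eligible sets and $\kappa$ the number of proper sets. Neither depends on $a$, and
$$
\nu\le\kappa\le2^m.
$$

**Example 2.1.** One linear constraint already allows two LNGMs. Minimize $q(x)=-x_1^2-3x_2^2-x_2$ subject to $\|x\|^2\le1$ and $x_2\le0$. The identity
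$$
q(x)+1=(1-\|x\|^2)+(-x_2)(1+2x_2)
$$
shows that $(\pm1,0)$ are strict local minimizers with value $-1$. They are not global, since $q(0,-1)=-2$.

### 2.2 The Upper Bound

For a compact convex set $X$, let $\mathcal M(X)$ be the set of local minimizers of $q$ on $X$. Put $N(X):=|\mathcal M(X)|-1$, possibly infinite, if $X\ne\emptyset$, and put $N(\emptyset):=0$. The next inequality has the form of the deletion–restriction recursion for hyperplane arrangements [17].

**Lemma 2.1.** *Let $\ell$ be affine, and let $X^-,X^0,X^+$ be the parts of $X$ where $\ell\le0$, $\ell=0$, $\ell\ge0$, respectively. Then*
$$
N(X^-)\le N(X)+N(X^0).
$$

*Proof.* If $X^0=\emptyset$, then by convexity $X^-$ is $X$ or is empty, and we are done. Otherwise all four sets are nonempty.

A local minimizer on $X^-$ or $X^+$ belongs to $\mathcal M(X)$ if $\ell\ne0$ there, and to $\mathcal M(X^0)$ if $\ell=0$ there. A local minimizer on both $X^-$ and $X^+$ belongs to both of these sets. Thus
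$$
\begin{aligned}
\mathcal M(X^-)\cup\mathcal M(X^+)&\subseteq\mathcal M(X)\cup\mathcal M(X^0),\\
\mathcal M(X^-)\cap\mathcal M(X^+)&\subseteq\mathcal M(X)\cap\mathcal M(X^0).
\end{aligned}
$$
Adding cardinalities gives
$$
|\mathcal M(X^-)|+|\mathcal M(X^+)|\le|\mathcal M(X)|+|\mathcal M(X^0)|.
$$
By compactness $|\mathcal M(X^+)|\ge1$, and the result follows. ∎

**Theorem 2.1** (Number of LNGMs).

1. *The eTRS has at most $\nu+1$ strict local minimizers, and at most $\nu\le2^m$ strict LNGMs.*
2. *The objective takes at most $\kappa\le 2^m$ values on the set of all LNGMs, strict or not.*

*Proof.* Applying Lemma 2.1 to each constraint in turn gives
$$
N(\Omega)\le\sum_{S\subseteq[m]}N(\mathcal B_S). \tag{2.2}
$$
Call $a$ *generic* if the hard case fails for $\mathrm{TRS}_S$ for every proper $S$. By (2.1), this excludes only finitely many affine subspaces of dimension less than $n$. For generic $a$, each $\mathrm{TRS}_S$ has a unique global minimizer. Theorem 1.2 then gives $N(\mathcal B_S)\le1$ for eligible $S$, and $N(\mathcal B_S)=0$ for all other $S$. By (2.2), an instance with generic $a$ has at most $\nu+1$ local minimizers.

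Now let $a$ be arbitrary, and let $x^1,\dots,x^k$ be distinct strict local minimizers. Choose disjoint closed balls $U_j$ centered at $x^j$ such that $x^j$ is the unique minimizer of $q$ on $\Omega\cap U_j$. Replace $a$ by a nearby generic vector, and call the new objective $\tilde q$. If the change is small, then $\tilde q>\tilde q(x^j)$ on the compact set $\Omega\cap\partial U_j$. So a minimizer of $\tilde q$ on $\Omega\cap U_j$ is a local minimizer on $\Omega$. Hence $k\le\nu+1$.

Suppose in addition that no $x^j$ is global, and let $x^*$ be a global minimizer of $q$. For a small enough change, $\tilde q>\tilde q(x^*)$ on every $\Omega\cap U_j$. Then $\tilde q$ has a global minimizer outside all the $U_j$, so $k+1\le\nu+1$. This proves Item 1.

For Item 2, let $x$ be a local minimizer that is not strict. It is a limit of other feasible points with value $q(x)$, and those close enough to $x$ are local minimizers. Infinitely many of them share an active set $S$. So $S$ is proper, and by Theorem 1.2 all but at most one of these points are global minimizers of $\mathrm{TRS}_S$. Therefore $S$ is not eligible, and $q(x)$ is the optimal value of $\mathrm{TRS}_S$. The non-strict local minimizers thus contribute at most $\kappa-\nu$ values, while the strict LNGMs contribute at most $\nu$. ∎

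The next result covers the non-intersecting constraints studied by Burer and Yang [6]. In particular, it covers the case $m=1$ of [14].

**Corollary 2.1.** *If no two of the hyperplanes $\ell_i=0$ meet in the interior of $\mathcal B$, then eTRS has at most $m+1$ strict LNGMs. This bound is attained for every $m$ with $n=2$.*

*Proof.* Every proper set has at most one element, so $\kappa\le m+1$.

For sharpness, take $\delta=1$ and $q(x)=-\|x\|^2-\eta(x_1^2+x_1)$ with $\eta>0$. Along the circle $x=(\cos\theta,\sin\theta)$, the derivative of $q$ is $\eta\sin\theta\,(1+2\cos\theta)$. This is positive for $0<\theta<2\pi/3$. Choose $m$ disjoint closed arcs in this range and cut each off along its chord.

Let $x$ be the endpoint of a chord with the larger angle. The tangent cone of $\Omega$ at $x$ is generated by the counterclockwise tangent to the circle and the direction $d$ along the chord. The derivative of $q$ is positive in the first direction. In the second it is $-2x^Td+O(\eta)$, which is positive for small $\eta$. So these $m$ endpoints are strict local minimizers.

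The point $(-1,0)$ is another one: its multiplier is $1+\eta/2$, and the Lagrangian has positive curvature along the tangent there. The unique global minimizer is $(1,0)$. ∎

**Remark 2.1.** Without the norm constraint, $2^m$ is out of reach for $m\geq1$. Suppose $x\ne x'$ are strict local minimizers on a polyhedron, and every constraint active at $x$ is active at $x'$. On the line through them, $q$ is then strictly convex with minimum at $x$. So $q$ decreases from $x'$ toward $x$, a contradiction. The active sets therefore form an antichain, and Sperner's theorem bounds their number by $\binom m{\lfloor m/2\rfloor}$. This argument is classical, see [5, 16]. We show next that one ball removes all such restrictions.

## 3 Generating LNGMs with Prescribed Active Sets

In [14], test problems with one LNGM are generated by a suitable choice of the linear term. The linear term can in fact control all $2^m$ active sets independently.

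**Theorem 3.1** (Every Pattern Occurs). *Let $m\ge0$ and $n=1+3(m+1)2^m$. There are a diagonal matrix $A$ with exactly one negative eigenvalue, mutually orthogonal vectors $b_1,\dots,b_m$, and $\delta>0$ with the following property. For every family $\mathcal P$ of subsets of $[m]$ there is $a\in\mathbb R^n$ such that, for eTRS with all $\beta_i=0$:*

1. *for each $S\in\mathcal P$ there is exactly one LNGM with active set $S$, and it is nondegenerate;*
2. *there are no other LNGMs;*
3. *the global minimizer is unique and strong duality holds.*

The proof occupies the rest of this section. We first arrange that the secular equations of all $2^m$ projected problems have a double root. A final perturbation turns each double root into an LNGM or removes it, as we choose.

### 3.1 A Separable Family of Instances

Set
$$
K:=3\cdot2^m,\quad D:=\operatorname{Diag}(1,\dots,K),\quad
\alpha:=\Big(\sum_{k=1}^K\frac1{(k+1)^3}\Big)^{1/2},\quad
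\delta:=\alpha^2+\sum_{k=1}^K\frac1{(k+1)^2}.
$$
Write $x=(z,y_0,\dots,y_m)$ with $z\in\mathbb R$ and $y_i\in\mathbb R^K$. We consider
$$
q(x)=-2z^2+2\alpha z+\sum_{i=0}^m\big(y_i^TDy_i+2a_i^Ty_i\big),\qquad
\ell_i(x)=e^Ty_i,\quad i\in[m]. \tag{3.1}
$$
Only $a_0,\dots,a_m\in\mathbb R^K$ remain to be chosen. The Lagrangian is
$$
L(x,\lambda,\mu):=q(x)+\lambda(\|x\|^2-\delta)+2\sum_{i=1}^m\mu_i\ell_i(x).
$$
For $\lambda>-1$ define
$$
R(\lambda):=(D+\lambda I)^{-1},\qquad c(\lambda):=e^TR(\lambda)e>0,\qquad
g_i(\lambda):=-\frac{e^TR(\lambda)a_i}{\sqrt{c(\lambda)}}.
$$

Fix $S\subseteq[m]$ and let $E_S:=\{x:\ell_i(x)=0,\ i\in S\}$. For $-1<\lambda<2$, the system
$$
\nabla_xL=0,\qquad x\in E_S,\qquad \mu_i=0\quad(i\notin S)
$$
has a unique solution $x=x_S(\lambda)$. With $\mu_0:=0$, it is given by $z=\alpha/(2-\lambda)$ and $y_i=-R(a_i+\mu_ie)$. Since $e^Ty_i=\sqrt c\,g_i-c\mu_i$, we have
$$
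\mu_i=g_i/\sqrt c\quad(i\in S),\qquad \ell_i(x_S)=\sqrt c\,g_i\quad(i\in[m]\setminus S). \tag{3.2}
$$
The *secular function* of $\mathrm{TRS}_S$ is $\phi_S(\lambda):=\|x_S(\lambda)\|^2$.

**Lemma 3.1.** *Let $w_k:=\sum_{i=0}^m(a_i)_k^2$. On $(-1,2)$ we have $\phi_S''>0$ and*
$$
\phi_S(\lambda)=\frac{\alpha^2}{(2-\lambda)^2}+\sum_{k=1}^K\frac{w_k}{(k+\lambda)^2}
+2\sum_{i\in S}g_i(\lambda)g_i'(\lambda). \tag{3.3}
$$

*Proof.* Diagonalize $A_S$. This writes $\phi_S$ as $\alpha^2/(2-\lambda)^2$ plus terms $\xi_j^2/(d_j+\lambda)^2$ with $d_j\ge1$. Hence $\phi_S''>0$.

Block $i$ contributes $-(a_i+\mu_ie)^TR(a_i+\mu_ie)$ to the value of $L$ at the solution above. This equals $-a_i^TRa_i+g_i^2$ for $i\in S$, and $-a_i^TRa_i$ otherwise. Since every product $\mu_i\ell_i(x_S)$ vanishes,
$$
L(x_S(\lambda),\lambda,0)=\frac{\alpha^2}{2-\lambda}-\sum_{k=1}^K\frac{w_k}{k+\lambda}
+\sum_{i\in S}g_i(\lambda)^2-\delta\lambda .
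$$
The point $x_S(\lambda)$ is stationary for $L(\cdot,\lambda,0)$ on $E_S$, and $x_S'(\lambda)\in E_S$. So the derivative of the left side is $\phi_S-\delta$. Differentiating the right side gives (3.3). ∎

**Lemma 3.2.** *For any $a_0,\dots,a_m$, the following hold for (3.1).*

1. *The global minimizer is unique and strong duality holds.*
2. *At most one LNGM has active set $S$. If there is one, then $\phi_S(\lambda)=\delta$ for some $\lambda\in[0,2)$.*
3. *Suppose $\lambda\in(0,2)$ satisfies $\phi_S(\lambda)=\delta$, $\phi_S'(\lambda)>0$, and*
$$
g_i(\lambda)>0\quad(i\in S),\qquad g_i(\lambda)<0\quad(i\in[m]\setminus S).
$$
*Then $x_S(\lambda)$ is a nondegenerate LNGM with active set $S$.*

*Proof.* Let $x$ be a local minimizer with active set $S$. As $q$ is strictly concave in $z$, and no $\ell_i$ involves $z$, we have $\|x\|^2=\delta$. The active gradients $2x$ and $b_i$, $i\in S$, are nonzero and mutually orthogonal. So KKT multipliers $\lambda\ge0$, $\mu\ge0$ exist. From $(2-\lambda)z=\alpha$ we get $\lambda\ne2$.

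If $\lambda>2$, then $L(\cdot,\lambda,\mu)$ is strictly convex with minimum value $q(x)$ at $x$. So $x$ is the unique global minimizer and strong duality holds.

If $\lambda<2$, then $x=x_S(\lambda)$ and $z>0$. Replacing $z$ by $-z$ gives a point of $\Omega\cap\mathcal B_S$ with a smaller value. So $x$ is an LNGM of both eTRS and $\mathrm{TRS}_S$.

Since a global minimizer exists, Item 1 follows. Item 2 follows from Theorem 1.2.

For Item 3, let $x=x_S(\lambda)$ and $H=A+\lambda I$. By (3.2), $x$ is a KKT point with active set $S$ and positive multipliers. The active gradients are again orthogonal. It remains to show that $H$ is positive definite on
$$
T:=\{h\in E_S:h^Tx=0\}.
$$
Put $d:=x_S'(\lambda)\in E_S$. Differentiating the stationarity equation gives $h^THd=-h^Tx$ for all $h\in E_S$. Hence
$$
d^THd=-\tfrac12\phi_S'(\lambda)<0,\qquad h^THd=0\quad(h\in T).
$$
Suppose $0\ne h\in T$ has $h^THh\le0$. Then $H$ is negative semidefinite on the two-dimensional span of $d$ and $h$. This span contains a nonzero vector with $z=0$. But $H$ is positive definite on the hyperplane $z=0$, a contradiction. So $x$ is a nondegenerate local minimizer, and it is not global because $\lambda<2$. ∎

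### 3.2 Doubling the Number of Double Roots

**Lemma 3.3** (Interpolation). *Let $\omega$ be smooth and nowhere zero on $(-1,\infty)$. Let $\tau_1,\dots,\tau_r\in(0,2)$ be distinct, with $r\le2^m$. The values and first two derivatives of*
$$
\lambda\mapsto\omega(\lambda)\,e^TR(\lambda)v
$$
*at these nodes can be prescribed arbitrarily by a choice of $v\in\mathbb R^K$. One can take $v$ linear in the prescribed data, with coefficients continuous in the nodes.*

*Proof.* Write $e^TR(\lambda)v=p(\lambda)/\prod_{k=1}^K(k+\lambda)$. By partial fractions, $v\mapsto p$ is a linear bijection onto the polynomials of degree less than $K$. The data determine $p,p',p''$ at the nodes. Take the Hermite interpolant of degree less than $3r\le K$. Its coefficients solve a nonsingular linear system that depends continuously on the nodes. ∎

Whenever $\sum_{i=1}^m\|a_i\|^2<1$, we can choose $a_0$ so that $w=e$. Indeed, we can obtain any $w$ close to $e$ by setting
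$$
(a_0)_k=\Big(w_k-\sum_{i=1}^m(a_i)_k^2\Big)^{1/2}. \tag{3.4}
$$
With $w$ held fixed, (3.3) shows that $\phi_S$ depends only on the $a_i$ with $i\in S$. We can therefore choose $a_1,a_2,\dots$ successively without disturbing the secular functions already constructed. Multiplying the pieces of a parametric solution path by adding one weakly weighted variable at a time is an idea used by Mairal and Yu [10] for the lasso. Here each new piece must also contain a double root.

**Lemma 3.4** (Doubling). *Fix $w=e$. For $j=0,\dots,m$, there are $a_1,\dots,a_j$ with $\sum_{i=1}^j\|a_i\|^2<1$, and distinct numbers $\rho_S\in(0,2)$, $S\subseteq[j]$, such that*
$$
\phi_S(\rho_S)=\delta,\qquad\phi_S'(\rho_S)=0, \tag{3.5}
$$
$$
g_i(\rho_S)>0\quad(i\in S),\qquad g_i(\rho_S)<0\quad(i\in[j]\setminus S). \tag{3.6}
$$

*Proof.* For $j=0$ take $\rho_\emptyset=1$. The constants $\alpha$ and $\delta$ were chosen so that (3.5) holds.

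Assume the statement for some $j<m$. Below, $S$ ranges over the subsets of $[j]$. We keep all the $\rho_S$ and, for small $\epsilon>0$, set
$$
\rho_{S\cup\{j+1\}}:=\tau_S:=\rho_S-\epsilon.
$$
These $2^{j+1}$ numbers are distinct and lie in $(0,2)$. By continuity, $g_1,\dots,g_j$ have the same signs at $\tau_S$ as at $\rho_S$.

Let $\gamma_S:=\phi_S''(\rho_S)$. It is positive by Lemma 3.1, applied with $a_{j+1}=\dots=a_m=0$ and (3.4). By (3.5),
$$
\phi_S(\tau_S)-\delta=\tfrac12\gamma_S\epsilon^2+O(\epsilon^3),\qquad
\phi_S'(\tau_S)=-\gamma_S\epsilon+O(\epsilon^2).
$$
So $\sigma_S:=(-\phi_S'(\tau_S)/2)^{1/2}$ is positive and of exact order $\sqrt\epsilon$. Use Lemma 3.3 with $\omega=-c^{-1/2}$ to choose $a_{j+1}$ such that $g:=g_{j+1}$ satisfies, for all $S$,
$$
g(\tau_S)=\frac{\phi_S(\tau_S)-\delta}{2\sigma_S},\qquad g'(\tau_S)=-\sigma_S,\qquad g''(\tau_S)=0. \tag{3.7}
$$
By (3.3), at $\tau_S$ we then have
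$$
\phi_{S\cup\{j+1\}}=\phi_S+2gg'=\delta,\qquad
\phi_{S\cup\{j+1\}}'=\phi_S'+2(g')^2+2gg''=0.
$$
This is (3.5) for the new sets.

The data in (3.7) are $O(\sqrt\epsilon)$, and the nodes converge to distinct points as $\epsilon\to0$. So Lemma 3.3 gives $\|a_{j+1}\|=O(\sqrt\epsilon)$. Thus the norm condition persists for small $\epsilon$, and $g''=O(\sqrt\epsilon)$ uniformly on $[0,2]$.

It remains to check the signs of $g$. First,
$$
g(\tau_S)=\sigma_S\,\frac{\phi_S(\tau_S)-\delta}{-\phi_S'(\tau_S)}
=\tfrac12\sigma_S\epsilon+O(\epsilon^{5/2}).
$$
Then Taylor's theorem gives
$$
g(\rho_S)=g(\tau_S)-\sigma_S\epsilon+O(\epsilon^{5/2})=-\tfrac12\sigma_S\epsilon+O(\epsilon^{5/2}).
$$
Since $\sigma_S\epsilon$ has exact order $\epsilon^{3/2}$, we get $g(\tau_S)>0>g(\rho_S)$ for all $S$ once $\epsilon$ is small. This proves (3.6) for $j+1$. ∎

### 3.3 Proof of Theorem 3.1 and Consequences

*Proof of Theorem 3.1.* Take $a_1,\dots,a_m$ and the $\rho_S$ from Lemma 3.4 with $j=m$. By Lemma 3.3 there is $v$ such that $\theta(\lambda):=-e^TR(\lambda)v$ satisfies
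$$
\big(\theta'(\rho_S),\theta''(\rho_S)\big)=
\begin{cases}(0,1),&S\in\mathcal P,\\ (1,0),&S\notin\mathcal P.\end{cases}
$$
For small $\eta>0$, define $a_0$ by (3.4) with $w=e+\eta v$. This leaves $g_1,\dots,g_m$ unchanged. By (3.3), it adds $\eta\theta'$ to every secular function.

If $S\in\mathcal P$, the new secular function has $\phi_S(\rho_S)=\delta$ and $\phi_S'(\rho_S)=\eta>0$. By (3.6) and Lemma 3.2, there is exactly one LNGM with active set $S$, and it is nondegenerate.

If $S\notin\mathcal P$, then $\phi_S(\rho_S)=\delta+\eta$ and $\phi_S'(\rho_S)=0$. By convexity, $\phi_S>\delta$ on $[0,2)$. By Lemma 3.2, no LNGM has active set $S$.

Item 3 is Lemma 3.2(1). ∎

**Corollary 3.1** (Sharpness). *For all $m\ge0$ and $n\ge2^m$, the maximum number of strict LNGMs of eTRS is exactly $2^m$. The maximum number of strict local minimizers is exactly $2^m+1$.*

*Proof.* The upper bounds are Theorem 2.1. Apply Theorem 3.1 with $\mathcal P$ the family of all subsets, and restrict the problem to the affine hull of its $2^m+1$ local minimizers. This subspace meets $\mathcal B$ in a ball, so we obtain an eTRS in dimension at most $2^m$. All these points remain strict local minimizers, and only one is global. To raise the dimension, add a variable $u$ and add $u^2$ to both $q(x)$ and $\|x\|^2$. The local minimizers of the new problem are those of the old one, with $u=0$. ∎

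**Remark 3.1.** By Theorem 1.3, an open set of instances has $2^m$ strict LNGMs. Each LNGM in Theorem 3.1 is also the LNGM of its projected problem $\mathrm{TRS}_S$. So the eigenvalue procedure of [14], applied to all $2^m$ projected problems, can return a different local minimizer of eTRS every time.

**Remark 3.2.** Realizing *all* families requires exponential dimension. Fix $n$, $m$ and $S$. The existence of an LNGM with active set $S$ is expressed by an $\exists\forall$ formula in the $p=(n+m)^{O(1)}$ entries of the data. The formula has $O(n)$ quantified variables and $O(m+1)$ polynomials of degree at most three. Quantifier elimination [2] replaces it by sign conditions on polynomials whose number and degrees are at most $2^{(n+m)^{O(1)}}$. Moreover, $s$ polynomials of degree at most $d$ in $p$ variables have at most $(O(sd))^p$ sign vectors [2]. Collecting the polynomials for all $S$, we find that at most $2^{(n+m)^{O(1)}}$ of the $2^{2^m}$ families occur in dimension $n$. So the conclusion of Theorem 3.1 forces $n\ge2^{\Omega(m)}$.

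## 4 Many LNGMs in Small Dimension

A large *number* of LNGMs does not require a large dimension. Let $F_1=F_2=1$ and $F_{k+1}=F_k+F_{k-1}$.

**Theorem 4.1.** *For every $m\ge0$ there is an eTRS with $m$ linear constraints, $n=m+2$, and at least $F_{m+2}$ nondegenerate LNGMs.*

We first work with a quadratic plus a single cubic term. The norm constraint will then supply that term.

**Lemma 4.1.** *For every $m\ge0$ there is a quadratic polynomial $Q_m(t,y)$ on $\mathbb R\times\mathbb R^m$ with the following property. Subject to $y\ge0$, the functions*
$$
V_+:=\tfrac13t^3+Q_m(t,y),\qquad V_-:=-\tfrac13t^3+Q_m(t,y)
$$
*have at least $F_{m+2}$ and $F_{m+1}$ nondegenerate local minimizers, respectively.*

*Proof.* For $m=0$ take $Q_0=t^2$. Given $Q_m$, introduce a variable $u\ge0$ and, for small $\epsilon>0$, set
$$
Q_{m+1}(t,y,u):=2(u-t-1)^2+\epsilon^3Q_m(s,y),\qquad s:=\frac{t+2-2u}{\epsilon}.
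$$
Let $\widetilde V_\pm:=\pm t^3/3+Q_{m+1}$. We find two groups of local minimizers.

*Minimizers with $u=0$.* Use the coordinates $(s,y,u)$, so that $t=\epsilon s+2u-2$. At $u=0$,
$$
\widetilde V_+=\tfrac13(\epsilon s-2)^3+2(1-\epsilon s)^2+\epsilon^3Q_m(s,y)
=\epsilon^3V_+(s,y)-\tfrac23,
$$
$$
\partial_u\widetilde V_+=2(\epsilon s-2)^2-4(1-\epsilon s)=2(\epsilon s-1)^2+2>0.
$$
So each nondegenerate local minimizer of $V_+$ gives one of $\widetilde V_+$ with $u=0$.

*Minimizers with $u>0$.* Use the coordinates $(s,y,r)$, where $\epsilon^{3/2}r=u-t-1$. Then
$$
t=-\epsilon s-2\epsilon^{3/2}r,\qquad u=1-\epsilon s-\epsilon^{3/2}r,
$$
and
$$
\epsilon^{-3}\widetilde V_\pm=\mp\tfrac13(s+2\sqrt\epsilon\,r)^3+Q_m(s,y)+2r^2.
$$
The right side is smooth in the parameter $\sqrt\epsilon$, and at $\epsilon=0$ it equals $V_\mp(s,y)+2r^2$. Apply Theorem 1.3 with the constraints $y\ge0$. For small $\epsilon$, each of the given minimizers of $V_\mp$ yields a distinct nondegenerate local minimizer of $\widetilde V_\pm$. At these points $u=1+O(\epsilon)$, so the constraint $u\geq0$ is satisfied and inactive.

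Thus $\widetilde V_+$ has at least $F_{m+2}+F_{m+1}=F_{m+3}$ nondegenerate local minimizers, and $\widetilde V_-$ has at least $F_{m+2}$. ∎

*Proof of Theorem 4.1.* Let $(t^j,y^j)$, $j=1,\dots,F_{m+2}$, be the minimizers of $V_+$ from Lemma 4.1. Choose $C$ with $C+t^j/3>0$ for all $j$. Consider the quadratic function
$$
f(z,t,y):=\tfrac13tz+C(z-t^2)+Q_m(t,y)=V_+(t,y)+\big(C+\tfrac13t\big)(z-t^2),
$$
subject to
$$
t^2+\eta\,(z^2+\|y\|^2)\le z,\qquad y\ge0. \tag{4.1}
$$

First let $\eta=0$, and use $\zeta=z-t^2$ as a coordinate in place of $z$. The problem becomes that of minimizing $V_++(C+t/3)\zeta$ subject to $\zeta\ge0$ and $y\ge0$. So the points $((t^j)^2,t^j,y^j)$ are nondegenerate local minimizers. Since $V_+(t,0)\to-\infty$ as $t\to-\infty$, there is also a point $(z^0,t^0,0)$ with $z^0>(t^0)^2$ at which $f$ is smaller than at all of them.

For small $\eta>0$ this point remains feasible. By Theorem 1.3 the $F_{m+2}$ minimizers persist, and by continuity they are not global. The first constraint in (4.1) now defines an ellipsoid with nonempty interior in $\mathbb R^{m+2}$. An invertible affine map takes it to the unit ball, which gives an eTRS with $m$ linear constraints. ∎

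## 5 Conclusion

Martínez's bound of one LNGM for the TRS becomes exactly $2^m$ strict LNGMs under $m$ linear inequalities, and exactly $m+1$ if the inequalities are non-intersecting. In particular, the problem of [14] has at most two strict LNGMs, and can have two. The antichain property of polyhedral quadratic programs has no counterpart for eTRS, since every family of active sets occurs, even under strong duality.

We have not determined the maximum when $n$ is small relative to $2^m$. For $n=m+2$, Theorems 2.1 and 4.1 place it between $F_{m+2}$ and $2^m$.
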